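\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\setC}{\mathcal{C}}
\newcommand{\setT}{\mathcal{T}}
\newcommand{\setG}{\mathcal{G}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\abox}[1]{\par\smallskip\noindent\fbox{\parbox{\dimexpr\textwidth-2\fboxsep-2\fboxrule\relax}{#1}}\par\smallskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{On the Direction and the Exact Rate of Convergence of DCA}
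\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kurdyka--{\L}ojasiewicz (KL) analysis of the Difference-of-Convex Algorithm (DCA) shows that bounded iterates converge and bounds their error from above. For subanalytic data we determine the leading term of this error. Unless convergence is finite or superlinear of some order $p>1$, either $x^k=x^\star+q^k(v+o(1))$ or $x^k=x^\star+k^{-1/(\ell-2)}(v+o(1))$. Here $v\ne0$, and $\ell$ belongs to a finite set of rationals independent of the DC decomposition. The normalized errors have finite length on the unit sphere. If the subtracted component is strongly convex, this last conclusion also holds in the superlinear case, which proves the analogue of Thom's gradient conjecture for DCA. The objective may be nonsmooth and constrained, and the limit may be degenerate and nonisolated. Under global versions of the hypotheses, unbounded sequences have an expansion of the same kind. Two planar examples show that the restriction in the superlinear case and the added regularity of the decomposition cannot be omitted.
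\end{abstract}

\noindent\textbf{MSC2020 subject classifications.} 90C26, 65K05, 32B20.

\tableofcontents

\section{Introduction}

We study the Difference-of-Convex (DC) program
\begin{equation}\label{P}
\min\{f(x):=g(x)-h(x):x\in\setC\}\tag{P}
\end{equation}
in its usual setting.
\abox{(\textbf{Assumption A})
\begin{itemize}
\item $g,h:\R^n\to\R\cup\{+\infty\}$ are proper, lower semicontinuous and convex.
\item $\setC$ is closed and convex, and $\emptyset\ne\setC\cap\dom g\subset\dom h$.
\item The minimum in \eqref{P} is attained.
\end{itemize}}
Write $\Phi=f+\chi_\setC$, where $\chi_\setC$ is the indicator function and $\infty-\infty=\infty$. Let $\rho_g,\rho_h\ge0$ be such that $g-\frac{\rho_g}2\|\cdot\|^2$ and $h-\frac{\rho_h}2\|\cdot\|^2$ are convex on $\setC$. A \emph{DCA sequence} is a well-defined infinite run of Algorithm~\ref{alg}, due to Pham Dinh and Le Thi \cite{PL}.

\begin{algorithm}[h]
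\caption{DCA}\label{alg}
\begin{algorithmic}[1]
\Require $x^0\in\dom\partial h$
\For{$k=0,1,\ldots$}
\State Select $y^k\in\partial h(x^k)$.
\State Select $x^{k+1}\in\argmin\{g(x)-\ip{y^k}{x}:x\in\setC\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Building on Le Thi, Huynh and Pham Dinh \cite{LHP}, Niu \cite[Theorem 4.9]{Niu} proved that bounded DCA sequences converge if $\rho_g+\rho_h>0$, $\nabla h$ is locally Lipschitz, $f$ is continuous on its domain, and $\Phi$ is a KL function. For a KL exponent $\theta$, \cite[Theorem 4.13]{Niu} gives
\begin{equation}\label{old}
\|x^k-x^\star\|=O(q^k),\ q<1,\quad\text{if }\theta\le\tfrac12,
\qquad
\|x^k-x^\star\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big)\quad\text{if }\theta>\tfrac12 .
\end{equation}
Convergence theorems for variants of DCA allow a nonsmooth $h$ \cite{BB,LPT,LHP26}. Bento, Mordukhovich, Mota and Nesterov \cite{BMMN} improved the linear bound to a superlinear one for $\theta<\frac12$. Douc and Le Corff \cite{DLC} obtained exact geometric rates for general iterative minimization schemes under smoothness and nondegeneracy conditions. A continuous-time model of DCA is studied in \cite{Niu26}.

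More is known for gradient flows. Kurdyka, Mostowski and Parusi\'nski \cite{KMP} proved Thom's gradient conjecture: a convergent trajectory of an analytic gradient field reaches its limit from a definite direction. There are extensions to polynomially bounded structures \cite{KP} and to trajectories escaping to infinity \cite{Gr}. Choi and Hung \cite{CH} treated evolution equations and also identified the decay rates. The {\L}ojasiewicz inequality alone does not give a limiting direction, even for convex functions \cite{DHL}.

\paragraph*{Motivations}
The bounds \eqref{old} do not say whether a run has an actual rate or a limiting direction. The results for flows do not settle this. DCA has no step size tending to zero, one step can be comparable to the whole remaining error, and it can cross kinks of $g$ or faces of $\setC$. Moreover, $\nabla^2h$ need not exist at the limit. To our knowledge, neither question has been answered in this generality.

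\paragraph*{Contributions}
\begin{itemize}
\item In \S\ref{sec:main}, we strengthen the convergence and rate theorems of \cite{Niu}, for subanalytic data, to asymptotic expansions and convergence in direction (Theorem~\ref{main}). Theorem~\ref{infty} removes the boundedness assumption when the hypotheses hold globally. We ask for more regularity than the abstract KL setting, and Example~\ref{ex:C2} shows that the conclusions are false in that setting.
\item In \S\ref{sec:frame}, we give the proofs. Their main tool is Lemma~\ref{compare}, which compares a DCA step with an approximate dilation of the current point. It shows that $(f-f^\star)/h^{\ell/2}$ almost decreases, for steps of any size and without differentiating $g$.
\end{itemize}
Characteristic exponents, the quotient of the objective by a power of a radius, and the correction of that quotient by a small power of the radius are ideas from \cite{KMP}. The new ingredients are the comparison inequality and its use in the discrete regimes. The facts from subanalytic geometry are collected in Appendix~\ref{app}.

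\section{Basic Convergence Properties of DCA}\label{sec:basic}

A function is \emph{subanalytic} if its graph is. This covers semialgebraic and real analytic functions. We say \emph{definable} for globally subanalytic; semialgebraic sets and bounded subanalytic sets are definable \cite{DM}.
\abox{(\textbf{Assumption B})
\begin{itemize}
\item $\rho:=\rho_g+\rho_h>0$, and $\Phi$ is subanalytic.
\item On an open set containing $\setC$, $h=h_1+h_2$, where $h_1$ is subanalytic with locally Lipschitz gradient and $h_2$ has a locally H\"older continuous Hessian. Either term may be zero.
\end{itemize}
(\textbf{Assumption C}, used only for unbounded sequences)
\begin{itemize}
\item $\Phi$ and $h$ are definable, and $\nabla h$ is Lipschitz on $\R^n$.
\end{itemize}}
Fix a DCA sequence. We assume A and B throughout, and C if the sequence is unbounded. We absorb $\chi_\setC$ into $g$. The letters $c,C$ denote positive constants independent of $k$, and $a_k\asymp b_k$ means $cb_k\le a_k\le Cb_k$. Estimates are asserted for all large $k$.

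Put $g_k=g(x^k)$, $h_k=h(x^k)$ and $d_k=\|x^{k+1}-x^k\|$. Optimality in the subproblem gives
\begin{equation}\label{opt}
g(z)\ge g_{k+1}+\ip{y^k}{z-x^{k+1}}+\tfrac{\rho_g}2\|z-x^{k+1}\|^2\qquad(z\in\R^n).
\end{equation}
Take $z=x^k$ and add the convexity inequality for $h$ at $x^k$. It follows that $f(x^k)$ decreases to a finite limit $f^\star$. With $\Psi=\Phi-f^\star$ and $\Psi_k=\Psi(x^k)$, we have the standard estimates
\begin{equation}\label{descent}
\Psi_k-\Psi_{k+1}\ge\tfrac\rho2d_k^2,\qquad
\zeta^{k+1}:=y^k-y^{k+1}\in\partial^F\Psi(x^{k+1}),\qquad
\|\zeta^{k+1}\|\le Ld_k .
\end{equation}
Here $\partial^F$ is the Fr\'echet subdifferential, and $L>0$ is a Lipschitz constant of $\nabla h$ on a neighborhood of the closure of the sequence. If $\Psi_k=0$ for some $k\ge1$, the sequence is eventually constant. We exclude this case, so $\Psi_k>0$.

\begin{lemma}[Convergence or Escape]\label{basic}
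There are $\theta\in[\frac12,1)$ and $N>0$ such that the following hold.
\begin{itemize}
\item If $\{x^k\}$ is bounded, it converges to a point $x^\star$ with $\nabla h(x^\star)\in\partial g(x^\star)$ and $\Psi(x^\star)=0$, and $\|x^k-x^\star\|\le C\Psi_k^{1-\theta}$.
\item Otherwise $\|x^k\|\to\infty$, and $\Psi_k>(2+\|x^k\|)^{-N}$ for infinitely many $k$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $\theta,N$ from Lemma~\ref{loj}. Suppose $\Psi_{k+1}\le(2+\|x^{k+1}\|)^{-N}$ for $i\le k\le j$. Then $\Psi_{k+1}^\theta\le Ld_k$ in this range, so \eqref{descent} and Lemma~\ref{sum} with unit weights give
\begin{equation}\label{length}
\sum_{k=i}^jd_k\le C(d_i+\Psi_i^{1-\theta})\le C\Psi_i^{1-\theta}.
\end{equation}
For a bounded sequence this applies with $j=\infty$, which proves convergence and the error bound. Closedness of the graph of $\partial g$ gives $\nabla h(x^\star)\in\partial g(x^\star)$. Lower semicontinuity and \eqref{opt} with $z=x^\star$ give $g_k\to g(x^\star)$, so $\Psi(x^\star)=0$.

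Let the sequence be unbounded, and suppose $\|x^i\|\le R$ for arbitrarily large $i$. Let $x^{j+1}$ be the first later iterate of norm greater than $R+1$. Since $d_k\to0$, its norm is at most $R+2$. Thus \eqref{length} applies and gives $1\le C\Psi_i^{1-\theta}$, which is false for large $i$. Hence $\|x^k\|\to\infty$. If the last assertion failed, \eqref{length} would give finite length.
\end{proof}

\paragraph*{Normalization}
In the bounded case, translate $x^\star$ to $0$, and subtract from $g$ and $h$ the linear function $\ip{\nabla h(x^\star)}{\cdot}$ and their respective values at $x^\star$. This preserves the algorithm and yields
\[
g,h\ge0,\qquad g(0)=h(0)=0,\qquad\nabla h(0)=0,\qquad\Psi=g-h .
\]
Taylor expansion of the twice differentiable term in Assumption B gives, near $0$,
\begin{equation}\label{split}
h=\tilde h+e,\qquad \tilde h\text{ definable},\qquad\|\nabla^ie(x)\|=O(\|x\|^{2+\alpha-i})\quad(i=0,1,2)
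\end{equation}
for some $\alpha>0$. Set $\nu=1$ and $\setT=(0,1]$. In the unbounded case, leave the data unchanged and set $\tilde h=h$, $e=0$, $\nu=-1$ and $\setT=[1,2]$.

In both cases let $\delta(x)=\|x\|^\nu$, $r_k=\|x^k\|$ and $\delta_k=\delta(x^k)$. Then $0<\delta_k\to0$. For small $\delta(x)$ we have $|h(x)|\le C\|x\|^2$ and $\|\nabla h(x)\|\le C\|x\|$. After increasing $N$, Lemma~\ref{basic} gives
\begin{equation}\label{notflat}
\Psi_k\ge\delta_k^N\quad\text{for infinitely many }k .
\end{equation}

\section{Direction and Rate of Convergence of DCA}\label{sec:main}

\subsection{Main Results}
We state the results in the original coordinates.

\begin{theorem}[Bounded Sequences]\label{main}
Under Assumptions A and B, let $\{x^k\}$ be a bounded DCA sequence that is not eventually constant. It converges to a DC critical point $x^\star$. There is a finite set $\Lambda\subset\Q$, determined by $\Phi$ and $x^\star$ alone, such that exactly one of the following holds.
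\begin{enumerate}
\item[(i)] \textbf{(Sublinear)} For some $\ell\in\Lambda$ with $\ell>2$, some $v\ne0$ and some $A>0$,
\[
x^k=x^\star+k^{-\frac1{\ell-2}}(v+o(1)),\qquad f(x^k)-f^\star\sim Ak^{-\frac\ell{\ell-2}}.
\]
\item[(ii)] \textbf{(Linear)} For some $q\in(0,1)$, some $v\ne0$ and some $A>0$,
\[
x^k=x^\star+q^k(v+o(1)),\qquad f(x^k)-f^\star\sim Aq^{2k}.
\]
\item[(iii)] \textbf{(Superlinear)} For some $p>1$ and all large $k$,
\[
f(x^{k+1})-f^\star\le(f(x^k)-f^\star)^p,\qquad\|x^k-x^\star\|\le\exp(-cp^k).
\]
If $\rho_h>0$, then moreover $\|x^{k+1}-x^\star\|\asymp\|x^k-x^\star\|^{1/(\ell-1)}$ for some $\ell\in\Lambda\cap(1,2)$.
\end{enumerate}
In cases (i) and (ii), and in case (iii) when $\rho_h>0$,
\begin{equation}\label{secant}
\sum_{k\ge1}\left\|\frac{x^{k+1}-x^\star}{\|x^{k+1}-x^\star\|}-\frac{x^k-x^\star}{\|x^k-x^\star\|}\right\|<\infty .
\end{equation}
\end{theorem}

\begin{theorem}[Unbounded Sequences]\label{infty}
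Under Assumptions A, B and C, every unbounded DCA sequence satisfies
\[
x^k=k^{\frac1{2-\ell}}(v+o(1)),\qquad f(x^k)-f^\star\sim Ak^{\frac\ell{2-\ell}},
\]
where $v\ne0$, $A>0$, and $\ell<0$ belongs to a finite subset of $\Q$ determined by $\Phi$ and $f^\star$. The sequence $x^k/\|x^k\|$, defined for large $k$, has finite length.
\end{theorem}

Both theorems are proved in \S\ref{sec:frame}.

\begin{corollary}[Proximal Gradient Method]
Let $G$ be proper, closed and convex, and let $F$ have an $L_F$-Lipschitz gradient. Suppose that $F$ and $F+G$ are subanalytic and that $F+G$ attains its minimum. For $0<\tau<1/L_F$, every bounded sequence $x^{k+1}=\operatorname{prox}_{\tau G}(x^k-\tau\nabla F(x^k))$ is eventually constant or satisfies \eqref{secant}.
\end{corollary}
\begin{proof}
This is DCA for $g=G+\|\cdot\|^2/(2\tau)$ and $h=\|\cdot\|^2/(2\tau)-F$, with $\rho_h=1/\tau-L_F>0$.
\end{proof}

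\paragraph*{Discussion}
\begin{itemize}
\item Theorem~\ref{main} refines \eqref{old}. In cases (i) and (ii), with $\ell=2$ in (ii), the proof gives $\Psi_k\asymp r_k^\ell$ and, infinitely often, $r_k\|\zeta^k\|\le C\Psi_k$. Hence $\ell\le1/(1-\theta)$ for every KL exponent $\theta$ at $x^\star$. The sublinear bound in \eqref{old} is attained precisely in case (i) with $\ell=1/(1-\theta)$.
\item All three cases occur for $h=x^2/2$ and $g=h+|x|^\ell$ on $\R$, according as $\ell>2$, $\ell=2$ or $1<\ell<2$.
\item The expansions relate the error to computed quantities, which bears on the question of stopping rules raised in \cite{Niu}. In case (i), $\|x^{2k}-x^\star\|\sim\|x^{2k}-x^k\|/(2^{1/(\ell-2)}-1)$. In case (ii), $\|x^k-x^\star\|\sim d_k/(1-q)$.
\end{itemize}

\subsection{Necessity of the Additional Assumptions}

\begin{example}[The hypotheses of \cite{Niu} do not give a direction]\label{ex:C2}
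In $\R^2$, let $u_k=(\cos\log k,\sin\log k)$ and
\[
x^k=2^{-k}u_k,\qquad p^k=\sum_{j\ge k}2^{-j}(u_{j+1}-u_j)=O(2^{-k}/k).
\]
Take a smooth $\psi$, supported in the ball of radius $\frac14$ and equal to $1$ near $0$. Put
\[
e(x)=\sum_{k\ge k_0}\psi(2^k(x-x^k))\ip{p^k}{x-x^k}.
\]
The supports are disjoint, and the $i$th derivative of the $k$th term is $O(2^{-(2-i)k}/k)$ for $i\le2$. Thus $e\in C^2$, and $\|\nabla^2e\|\le\frac12$ if $k_0$ is large. The functions $h=\frac12\|x\|^2+e$ and $g=\|x\|^2+e$ are strongly convex with Lipschitz gradients, and $f=\frac12\|x\|^2$. Since
\[
\nabla g(x^{k+1})=2x^{k+1}+p^{k+1}=x^k+p^k=\nabla h(x^k),
\]
$\{x^k\}_{k\ge k_0}$ is a DCA sequence. Its directions $u_k$ accumulate on the whole circle. So H\"older continuity in Assumption B cannot be replaced by continuity.
\end{example}

\begin{example}[In case (iii), \eqref{secant} can fail when $\rho_h=0$]
Let $J(a,b)=(-b,a)$. For $|t|\le\frac1{10}$ put
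\[
\gamma(t)=(t,t|t|),\qquad p(t)=J\gamma(t^3),\qquad z(t)=\gamma(t)-p(t),
\]
and define affine functions $A_s(x)=\int_0^s\ip{p(u)}{z'(u)}\,du+\ip{p(s)}{x-z(s)}$ for $|s|\le\frac1{10}$. Then
\[
\partial_sA_s(z(t))=\ip{p'(s)}{z(t)-z(s)}
=3s^2\int_s^t\big(2|u|-3u^2-2|s|^3(1+6|u|^5)\big)\,du .
\]
The integrand is at least $|u|-3|s|^3$, and the mean of $|u|$ between $s$ and $t$ is at least $|s|/4$. Therefore $s\mapsto A_s(z(t))$ is maximal at $s=t$. So $\phi=\max_sA_s$ is convex, Lipschitz and semialgebraic, and $p(t)\in\partial\phi(z(t))$.

The Moreau envelope $h(x)=\min_z\{\phi(z)+\frac12\|x-z\|^2\}$ has a $1$-Lipschitz gradient, and $\nabla h(\gamma(t))=J\gamma(t^3)$. Let $g=h^*\circ J^{-1}$. It is semialgebraic and $1$-strongly convex, and its domain is bounded. Hence Assumptions A and B hold with $\setC=\R^2$. From $\gamma(s)\in\partial h^*(J\gamma(s^3))$ and $J^2=-I$ we get $J\gamma(s)\in\partial g(\gamma(-s^3))$. Thus DCA maps $\gamma(t)$ to $\gamma(-t^9)$, and the directions have the two cluster points $\pm(1,0)$.
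\end{example}

\section{A Rescaled Convergence Framework for DCA}\label{sec:frame}

We use the normalization of \S\ref{sec:basic} and treat bounded and unbounded sequences together. The exponent $\epsilon>0$ may be decreased finitely many times.

\subsection{Comparison of a DCA Step with a Dilation}

\begin{lemma}\label{compare}
For every $\ell\in\Q$ there are $\epsilon,C>0$ such that the following holds for all large $k$ with $\Psi_k\le r_k^\ell\delta_k^{-\epsilon}$, and for all $t\in\setT$. Put
\[
\eta=|1-t|,\qquad a=\frac{\|x^{k+1}-tx^k\|}{tr_k},\qquad\rho(t)=\rho_g+\frac{\rho_h}t .
\]
Then
\begin{align}
\Psi_{k+1}+\frac{\rho(t)}8(tr_ka)^2&\le t^\ell\Psi_k+\frac{1-t}t(h_{k+1}-t^2h_k)
+C\delta_k^\epsilon\Big(\eta(tr_k)^\ell+\frac{\eta^2r_k^2}{\rho(t)}\Big),\label{K1}\\
\|y^k-y^{k+1}/t\|&\le Cr_k(a+\eta\delta_k^\epsilon),\label{K2}\\
|h_{k+1}-t^2h_k|&\le C(tr_k+r_{k+1})\,tr_k\,(a+\eta\delta_k^\epsilon).\label{K3}
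\end{align}
\end{lemma}
\begin{proof}
Write $r=r_k$ and $\omega=\eta\delta_k^\epsilon$. Apply Lemma~\ref{dilate} to
\[
B(x)=\big(x/\|x\|,\ \Psi(x)/\|x\|^\ell,\ \tilde h(x)/\|x\|^2,\ \nabla\tilde h(x)/\|x\|\big)
\]
on the set where $0<\Psi<1$ and $\delta$ is small. All components except the second are bounded. We obtain $z\in\dom\Phi$ with $\|z\|=tr$ and
\begin{equation}\label{z}
\begin{aligned}
\|z-tx^k\|&\le C\omega tr,&|\Psi(z)-t^\ell\Psi_k|&\le C\omega(tr)^\ell,\\
|h(z)-t^2h_k|&\le C\omega(tr)^2,\qquad&\|\nabla h(z)/t-y^k\|&\le C\omega r .
\end{aligned}
\end{equation}
To pass from $\tilde h$ to $h$ in the second line, note from \eqref{split} that $(e/\|x\|^2,\nabla e/\|x\|)$ is $O(\|x\|^\alpha)$ and has derivative $O(\|x\|^{\alpha-1})$. Its values at $z$ and $x^k$ therefore differ by $O(\eta r^\alpha)$: use the first bound for $t\le\frac12$ and the second for $t\ge\frac12$.

Let $w=x^{k+1}-z$ and $\xi=y^k-\nabla h(z)/t$. By \eqref{opt} and the $\rho_h$-convexity of $h$,
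\[
g_{k+1}+\tfrac{\rho_g}2\|w\|^2\le g(z)+\tfrac1t\ip{\nabla h(z)}{w}+\ip\xi w,
\qquad
\ip{\nabla h(z)}{w}\le h_{k+1}-h(z)-\tfrac{\rho_h}2\|w\|^2 .
\]
Combining the two gives
\[
\boxed{\Psi_{k+1}+\frac{\rho(t)}2\|w\|^2\le\Psi(z)+\frac{1-t}t\big(h_{k+1}-h(z)\big)+\ip\xi w .}
\]
Insert \eqref{z}, together with
\[
\ip\xi w\le\frac{\rho(t)}4\|w\|^2+\frac{\|\xi\|^2}{\rho(t)},\qquad
\|w\|^2\ge\tfrac12(tra)^2-C(\omega tr)^2 .
\]
The resulting errors are bounded by constant multiples of $\omega(tr)^\ell$, $\eta\omega tr^2$, $\omega^2r^2/\rho(t)$ and $\rho(t)t^2\omega^2r^2$. Since $t\rho(t)\le2\rho$, this proves \eqref{K1}.

Finally, $\|w\|\le Ctr(a+\omega)$, $\|y^{k+1}-\nabla h(z)\|\le L\|w\|$ and $|h_{k+1}-h(z)|\le C(tr+r_{k+1})\|w\|$. With \eqref{z}, these prove \eqref{K2} and \eqref{K3}.
\end{proof}

\subsection{Key Conditions for Convergence in Direction}

\begin{theorem}\label{frame}
Let $\ell\in\Q$, and let $t_k\in\setT\setminus\{1\}$ be given for large $k$. Put
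\[
U_k=\frac{\Psi_k}{h_k^{\ell/2}},\qquad\eta_k=|1-t_k|,\qquad a_k=\frac{\|x^{k+1}-t_kx^k\|}{t_kr_k},
\]
and let $P_k>0$ satisfy $P_{k+1}=t_kP_k$. Suppose that:
\begin{itemize}
\item[] \textbf{(R1) (Scaling)} $h_k\asymp r_k^2$, \ $U_k\asymp1$, \ $r_{k+1}\asymp t_kr_k$, \ $\eta_kr_k\asymp r_{k+1}^{\ell-1}$, \ and $\eta_{k+1}\asymp\eta_k$.
\item[] \textbf{(R2) (Approximate Descent)} $U_{k+1}+c\,a_k^2/\eta_k\le U_k+C\eta_k\delta_k^\epsilon$ for some $\epsilon>0$.
\end{itemize}
Then $\{x^k/P_k\}$ has finite length and a nonzero limit, $h_k/P_k^2\to H>0$, $U_k\to\bar U>0$, and $\sum_k\eta_k|U_k-\bar U|<\infty$.
\end{theorem}
\begin{proof}
\textbf{(Descent)} Fix $0<\gamma<\epsilon$. The ratio $r_{k+1}/(t_kr_k)$ is within $a_k$ of $1$ and is bounded away from $0$ and $\infty$. Also $t^{\nu\gamma}\le1-c|1-t|$ on $\setT$. Hence
\[
\delta_{k+1}\le C\delta_k,\qquad\delta_{k+1}^\gamma\le\delta_k^\gamma(1-c\eta_k+Ca_k).
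\]
Let $V_k=U_k+\delta_k^\gamma$ and $b_k=a_k+\eta_k\delta_k^{\gamma/2}$. By (R2),
\[
V_k-V_{k+1}\ge c\frac{a_k^2}{\eta_k}+c\eta_k\delta_k^\gamma-C\eta_k\delta_k^\epsilon-Ca_k\delta_k^\gamma .
\]
We have $Ca_k\delta_k^\gamma\le\frac c2a_k^2/\eta_k+C'\eta_k\delta_k^{2\gamma}$, and both $\delta_k^\epsilon$ and $\delta_k^{2\gamma}$ are $o(\delta_k^\gamma)$. Therefore
\begin{equation}\label{V1}
V_k-V_{k+1}\ge c\,b_k^2/\eta_k .
\end{equation}
So $V_k$ eventually decreases strictly to a limit $\bar U=\lim U_k>0$. This limit does not depend on $\gamma$, which we may still decrease.

\textbf{(Regularity)} Put $\beta=(1-t_k)/t_k$. By (R1), $|\beta|\asymp r_{k+1}^{\ell-2}$, and Lemma~\ref{compare} applies. Since $\zeta^{k+1}-\beta y^{k+1}=y^k-y^{k+1}/t_k$, \eqref{K2} and (R1) give
\[
r_{k+1}^{1-\ell}\|\zeta^{k+1}-\beta\nabla h(x^{k+1})\|\le C(a_k/\eta_k+\delta_k^\epsilon).
\]
Apply Lemma~\ref{sphere} at $x^{k+1}$, and take $\gamma$ smaller than the exponent $\epsilon$ of that lemma. For some $\theta\in[\frac12,1)$ we obtain
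\begin{equation}\label{V2}
(V_{k+1}-\bar U)^\theta\le|U_{k+1}-\bar U|^\theta+\delta_{k+1}^{\gamma\theta}\le C\,b_k/\eta_k .
\end{equation}

\textbf{(Summation)} By \eqref{V1}, \eqref{V2} and Lemma~\ref{sum}, $\sum b_k<\infty$. The nonzero vectors $z^k=x^k/P_k$ satisfy $\|z^{k+1}-z^k\|=a_k\|z^k\|$, and $\sum a_k<\infty$. Thus their norms stay bounded away from $0$ and $\infty$, and they have finite length. By \eqref{K3}, $h_{k+1}/(t_k^2h_k)=1+O(b_k)$, so $h_k/P_k^2$ has a positive limit. Finally, \eqref{V2} gives $\eta_{k+1}|U_{k+1}-\bar U|\le Cb_k$.
\end{proof}

\subsection{Proof of the Main Results}

Call the sequence \emph{regular} if $h_k\asymp r_k^2$ and $r_{k+1}\asymp r_k$. Put $\sigma_k=\Psi_k/h_k$.

\begin{proof}[Proof of Theorems~\ref{main} and~\ref{infty}]
Convergence in the bounded case is Lemma~\ref{basic}. Let $\Lambda$ be the set in Lemma~\ref{exponents}. The conditions (R1) and (R2) are verified in Lemmas~\ref{dich}--\ref{super} below.

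Suppose that the sequence is not regular. By Lemma~\ref{dich}, it is bounded, $\Psi_{k+1}\le C\Psi_k^{1+\kappa}$ and $r_k^2\le C\Psi_k$. This gives the two inequalities in (iii) with $p=1+\kappa/2$. If $\rho_h>0$, Lemma~\ref{super} gives the exact order and shows that Theorem~\ref{frame} applies.

Suppose that the sequence is regular. By Lemmas~\ref{select} and~\ref{regular}, Theorem~\ref{frame} applies with $t_k=1/(1+m\sigma_k)$ and $m=\ell/2$, where $\ell\in\Lambda$. Here $\ell\ge2$ in the bounded case and $\ell<0$ in the unbounded case. Thus $x^k/P_k$ has a nonzero limit, and
\[
\Psi_k\sim\bar UH^mP_k^\ell,\qquad\sigma_k\sim\bar UH^{m-1}P_k^{\ell-2}.
\]
$\rhd$ If $\ell=2$, then $t_k=1/(1+U_k)$ and $\eta_k\asymp1$. For $q=1/(1+\bar U)$ we get $\sum|t_k-q|<\infty$. So $P_k/q^k$ has a positive limit, which proves (ii).

\noindent$\rhd$ If $\ell\ne2$, then $\sigma_k\to0$ and
\[
P_{k+1}^{2-\ell}-P_k^{2-\ell}=P_k^{2-\ell}\big((1+m\sigma_k)^{\ell-2}-1\big)\longrightarrow m(\ell-2)\bar UH^{m-1}>0 .
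\]
So $P_k^{2-\ell}/k$ has a positive limit. This proves (i) for $\ell>2$, and the expansions in Theorem~\ref{infty} for $\ell<0$.

Whenever Theorem~\ref{frame} applies, $\{x^k/r_k\}$ has finite length, because $z\mapsto z/\|z\|$ is Lipschitz near the nonzero limit of $x^k/P_k$. The rates in (i)--(iii) are mutually exclusive.
\end{proof}

\begin{lemma}[Regular or Superlinear]\label{dich}
If the sequence is not regular, then it is bounded and, for some $\kappa>0$,
\[
\Psi_{k+1}\le C\Psi_k^{1+\kappa},\qquad r_k^2\le C\Psi_k,\qquad 0<h_{k+1}/h_k\to0 .
\]
\end{lemma}
\begin{proof}
An unbounded sequence is regular. Indeed, $d_k\to0$, and strong convexity of $g+h$ gives $2h_k=g_k+h_k-O(1)\ge cr_k^2$.

Let the sequence be bounded. From $g_k>h_k$ and $g_k+h_k\ge\frac\rho2r_k^2$ we get $g_k\ge\frac\rho4r_k^2$. From $0\le h(x^k-y^k/L)\le h_k-\|y^k\|^2/(2L)$ we get $\|y^k\|^2\le2Lh_k$. By \eqref{opt} with $z=0$, $g_{k+1}\le\|y^k\|r_{k+1}$. Hence
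\begin{equation}\label{sizes}
\tfrac\rho4r_k^2\le g_k\to0,\qquad h_k\le\tfrac L2r_k^2,\qquad0<g_{k+1}\le\tfrac{8L}\rho h_k=\tfrac{8L}\rho\,\frac{g_k}{1+\sigma_k}.
\end{equation}
Take $\epsilon$ from Lemma~\ref{compare} for $\ell=2$, and let $\kappa=\epsilon/10$. Call $k$ \emph{moderate} if $\sigma_k\le g_k^{-\kappa}$.

For a large moderate $k$ we have $\Psi_k=\sigma_kh_k\le Cr_k^{2-2\kappa}\le r_k^{2-\epsilon}$. So \eqref{K1} yields
\[
0<\Psi_{k+1}\le t^2g_k-th_k+\frac{1-t}th_{k+1}+Cg_k^{1+5\kappa}\qquad(0<t\le1).
\]
Put $Q=h_k/g_k=1/(1+\sigma_k)\ge\frac12g_k^\kappa$. The choice $t=Q/2$ gives $2h_{k+1}/Q\ge Q^2g_k/4-Cg_k^{1+5\kappa}\ge Q^2g_k/8$. The choice $t=Q$ gives $\Psi_{k+1}\le\sigma_kh_{k+1}+Cg_k^{1+5\kappa}$. Consequently
\begin{equation}\label{mod}
h_{k+1}\ge Q^3g_k/16,\qquad\sigma_{k+1}\le\sigma_k+Cg_k^{2\kappa}\le\sigma_k+g_k^\kappa .
\end{equation}
By \eqref{sizes}, there is $S$ such that $\sigma_k>S$ implies $g_{k+1}^\kappa\le\frac12g_k^\kappa$. Let $k$ be large and moderate.

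\noindent$\rhd$ If $\sigma_k\le S$, then $\sigma_{k+1}\le S+1\le g_{k+1}^{-\kappa}$.

\noindent$\rhd$ If $\sigma_k>S$, then $\sigma_{k+1}\le2g_k^{-\kappa}\le g_{k+1}^{-\kappa}$, and $\sigma_{k+1}+2g_{k+1}^\kappa\le\sigma_k+2g_k^\kappa$.

In both cases $k+1$ is moderate, and $\max\{\sigma_k+2g_k^\kappa,S+3\}$ does not increase. So if there are arbitrarily large moderate indices, $\{\sigma_k\}$ is bounded. Then \eqref{sizes} and \eqref{mod} show that the sequence is regular.

Otherwise $\sigma_k>g_k^{-\kappa}\to\infty$. Then $g_k\le2\Psi_k$, so $r_k^2\le C\Psi_k$. Moreover, \eqref{sizes} gives $\Psi_{k+1}\le g_{k+1}\le Cg_k^{1+\kappa}\le C\Psi_k^{1+\kappa}$ and $h_{k+1}\le Ch_k/\sigma_{k+1}$.
\end{proof}

\begin{lemma}[Selection of One Exponent]\label{select}
A regular sequence satisfies $\Psi_k\asymp r_k^\ell$ for some $\ell\in\Lambda$. We have $\ell\ge2$ if the sequence is bounded, and $\ell<0$ otherwise.
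\end{lemma}
\begin{proof}
Let $m_0$ exceed $N+1$ and all $|\ell|$ with $\ell\in\Lambda$. For $|m|\le m_0$ put $U_k^{(m)}=\Psi_k/h_k^m$. Regularity and $\Psi_{k+1}\le\Psi_k$ give $U^{(m)}_{k+1}\le C_1U^{(m)}_k$, with $C_1\ge1$.

Call step $k$ \emph{rising} if $U^{(m)}_{k+1}\ge U^{(m)}_k$ for some $|m|\le m_0$. Since $|h_k-h_{k+1}|\le Cr_{k+1}d_k$, a rising step satisfies
\[
\tfrac\rho2d_k^2\le\Psi_k-\Psi_{k+1}\le\Psi_{k+1}\big((h_k/h_{k+1})^m-1\big)\le C\Psi_{k+1}d_k/r_{k+1}.
\]
By \eqref{descent}, $r_{k+1}\|\zeta^{k+1}\|\le K\Psi_{k+1}$ for a constant $K$. By Lemma~\ref{exponents}, there is $C_2$ such that every late rising step ends at an index in one of the sets
\[
Z_\ell=\{j:C_2^{-1}\le U_j^{(\ell/2)}\le C_2\},\qquad\ell\in\Lambda .
\]
By \eqref{notflat}, $U^{(m)}_k$ is unbounded for $m=\nu(N+1)/2$. So there are infinitely many rising steps, and some $Z_\ell$ is infinite.

Suppose that $Z_{\ell'}$ is also infinite, with $\ell'\ne\ell$. Choose $2m\notin\Lambda$ strictly between $\ell$ and $\ell'$. Then $U_k^{(m)}$ has lower limit $0$ and upper limit $\infty$. Thus $U^{(m)}_k\le1<U^{(m)}_{k+1}\le C_1$ infinitely often, and these steps are rising. This is impossible, because $U_j^{(m)}$ tends to $0$ or $\infty$ along each infinite set $Z_{\ell''}$, $\ell''\in\Lambda$.

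Hence every late rising step ends in the same set $Z_\ell$. Write $U_k=U_k^{(\ell/2)}$. Then $U_{k+1}\le\max\{U_k,C_2\}$, so $\{U_k\}$ is bounded. If $U_k<1/(C_1C_2)$ for a large $k$, then $k+1\notin Z_\ell$, so $U_{k+1}<U_k$. By induction $Z_\ell$ would be finite. Therefore $U_k\asymp1$.

In the bounded case, \eqref{sizes} gives $\Psi_{k+1}\le Cr_k^2\le Cr_{k+1}^2$, so $\ell\ge2$. In the unbounded case, $\Psi_k\to0$ forces $\ell<0$.
\end{proof}

\begin{lemma}[Regular Sequences]\label{regular}
For a regular sequence, (R1) and (R2) hold with $\ell$ from Lemma~\ref{select}, $m=\ell/2$ and $t_k=1/(1+m\sigma_k)$.
\end{lemma}
\begin{proof}
We have $\sigma_k\asymp r_k^{\ell-2}=\delta_k^{|\ell-2|}$. So $t_k\in\setT$, $t_k\asymp1$ and $\eta_k\asymp r_k^{\ell-2}$. This proves (R1).

Write $t=t_k$ and $u=h_{k+1}/h_k$. Since $(1-t)/t=m\Psi_k/h_k$ and $\eta_kr_k^2\asymp r_k^\ell$, \eqref{K1} reads
\[
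\Psi_{k+1}+cr_k^2a_k^2\le\Psi_k\big[t^{2m}+m(u-t^2)\big]+C\eta_k\delta_k^\epsilon r_k^\ell .
\]
The function $u\mapsto u^m$ is convex, as $m\ge1$ or $m<0$. So the bracket is at most $u^m+E_k$, where $E_k=m(1-t^{2m-2})(u-t^2)$. Dividing by $h_{k+1}^m\asymp\eta_kr_k^2$, we get
\[
U_{k+1}+c\,a_k^2/\eta_k\le U_k+C|E_k|+C\eta_k\delta_k^\epsilon .
\]
If $\ell=2$, then $E_k=0$. Otherwise \eqref{K3} gives
\[
C|E_k|\le C'\eta_k(a_k+\eta_k\delta_k^\epsilon)\le\tfrac c2a_k^2/\eta_k+C''(\eta_k^3+\eta_k^2\delta_k^\epsilon).
\]
Since $\eta_k\asymp\delta_k^{|\ell-2|}$, (R2) follows once $\epsilon\le|\ell-2|$.
\end{proof}

\begin{lemma}[Superlinear Sequences]\label{super}
Suppose that the sequence is not regular and that $\rho_h>0$. Then $r_k\asymp r_{k+1}^{\ell-1}$ for some $\ell\in\Lambda\cap(1,2)$, and (R1) and (R2) hold with $t_k=\sqrt{h_{k+1}/h_k}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{dich}, the sequence is bounded and $t_k\to0$. Since $\rho_h>0$, we have $h_k\asymp r_k^2$, $r_{k+1}\asymp t_kr_k$ and $\ip{y^k}{x^k}\ge\rho_hr_k^2$.

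Cover $\R^n$ by finitely many semialgebraic cones $\Gamma_i$ such that any two unit vectors in one cone are within $\rho_h/(2L)$ of each other. For small $s>0$, define the definable functions
\[
\mu_i(s)=\inf\{\min(\Psi(z),1):z\in\Gamma_i,\ \|z\|=s\}.
\]
Let $x^k\in\Gamma_i$, $x^{k+1}\in\Gamma_j$ and $M=4L/\rho_h$. If $z\in\Gamma_i$ and $\|z\|=Mr_{k+1}$, then $\ip{y^k}{z}\ge\frac{\rho_h}2r_k\|z\|=2Lr_kr_{k+1}$. By \eqref{opt}, $g(z)\ge Lr_kr_{k+1}$, whereas $h(z)=O(r_{k+1}^2)=o(r_kr_{k+1})$. Also $\Psi_{k+1}\le g_{k+1}\le\|y^k\|r_{k+1}$. Hence
\begin{equation}\label{cones}
\mu_j(r_{k+1})\le\Psi_{k+1}\le Lr_kr_{k+1}\le2\mu_i(Mr_{k+1}).
\end{equation}
For a cone visited infinitely often, $\mu_i$ is thus positive at arbitrarily small arguments. So $\mu_i(s)\sim A_is^{\ell_i}$ with $A_i>0$ and $\ell_i\in\Q$. For large $k$, \eqref{cones} forces $\ell_j\ge\ell_i$. There are finitely many cones, so the exponent is eventually a constant $\ell$. Then \eqref{cones} gives
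\[
\Psi_{k+1}\asymp r_kr_{k+1}\asymp r_{k+1}^\ell .
\]
Since $r_k\to0$ and $r_{k+1}/r_k\to0$, we have $1<\ell<2$. Since $r_{k+1}\|\zeta^{k+1}\|\le Cr_kr_{k+1}\le C\Psi_{k+1}$, Lemma~\ref{exponents} gives $\ell\in\Lambda$. As $\eta_k\to1$, (R1) holds.

Apply \eqref{K1} with $t=t_k$. The term $h_{k+1}-t_k^2h_k$ vanishes, and $\rho(t_k)\asymp1/t_k$. Thus
\[
\Psi_{k+1}+ct_kr_k^2a_k^2\le t_k^\ell\Psi_k+C\delta_k^\epsilon\big((t_kr_k)^\ell+t_kr_k^2\big).
\]
Division by $h_{k+1}^{\ell/2}=t_k^\ell h_k^{\ell/2}\asymp(t_kr_k)^\ell\asymp t_kr_k^2$ gives (R2).
\end{proof}

\appendix
\section{Auxiliary Lemmas}\label{app}

The first lemma is a weighted form of the usual KL summation argument; see \cite{AB} and \cite[Theorem 4.1]{Niu}.

\begin{lemma}\label{sum}
Let $\theta\in(0,1)$, $v_k,\eta_k>0$ and $b_k\ge0$. Suppose that, for $i\le k\le j$,
\[
v_k-v_{k+1}\ge c\,b_k^2/\eta_k,\qquad v_{k+1}^\theta\le Cb_k/\eta_k,\qquad\eta_{k+1}\le C\eta_k .
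\]
Then $\sum_{k=i}^jb_k\le C'(b_i+v_i^{1-\theta})$, where $C'$ depends only on $c,C,\theta$.
\end{lemma}
\begin{proof}
The second condition gives $b_k>0$. For $i<k\le j$, concavity yields
\[
v_k^{1-\theta}-v_{k+1}^{1-\theta}\ge(1-\theta)v_k^{-\theta}(v_k-v_{k+1})\ge c'\,b_k^2/b_{k-1}\ge c'(2b_k-b_{k-1}).
\]
Sum over $k$.
\end{proof}

We use the following standard facts about definable sets \cite{DM}.
\begin{itemize}
\item[(D1)] First-order formulas in definable sets define definable sets. A definable subset of $\R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection. Every point in the closure of a definable set is the limit of a definable arc in that set (curve selection).
\item[(D2)] In a definable family of functions of one variable, each domain splits into boundedly many points and intervals on which the function is $C^1$ and monotone. So a definable family of arcs in a fixed ball has uniformly bounded lengths.
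\item[(D3)] As $r\to0^+$ or $r\to\infty$, a definable function $b(r)$ is eventually zero, or $b(r)\sim Ar^\ell$ and $rb'(r)/b(r)\to\ell$ with $A\ne0$ and $\ell\in\Q$. In particular, a bounded $b$ converges and $rb'(r)\to0$.
\end{itemize}

Let $\mathcal O$ be an open ball containing the closure of the sequence in the bounded case, and let $\mathcal O=\R^n$ otherwise. Since $\Psi$ is bounded below, $\min(\Psi,1)$ is definable on $\mathcal O$. So is the set
\[
\setG=\{(x,\zeta):x\in\mathcal O,\ 0<\Psi(x)<1,\ \zeta\in\partial^F\Psi(x)\}.
\]
Along a definable arc $(x(s),\zeta(s))$ in $\setG$, apart from finitely many $s$,
\begin{equation}\label{chain}
(\Psi\circ x)'(s)=\ip{\zeta(s)}{x'(s)}.
\end{equation}
To see this, apply the Fr\'echet subgradient inequality on both sides of a point where $x$ and $\Psi\circ x$ are differentiable.

The next lemma is Kurdyka's argument \cite{Kur}, with a parameter.

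\begin{lemma}\label{talweg}
Let $Y_R$ be a definable family of sets of pairs $(u,\xi)$, with $u$ in a fixed ball. Let $F_R$ be a definable family of functions such that $(F_R\circ u)'=\ip{\xi}{u'}$ off a finite set, along each definable arc in $Y_R$. Put
\[
\omega_R(v)=\sup\{1/\|\xi\|:(u,\xi)\in Y_R,\ F_R(u)=v\}\in[0,\infty],\qquad\sup\emptyset=0 .
\]
Then $\int\omega_R(v)\,dv$ is bounded uniformly in $R$.
\end{lemma}
\begin{proof}
For $A>0$ and $\omega_R(v)>0$, select $(u,\xi)\in Y_R$ definably in $(R,A,v)$, with $F_R(u)=v$ and $1/\|\xi\|\ge\frac12\min\{\omega_R(v),A\}$. Differentiation in $v$ gives $1\le\|\xi\|\,\|\partial_vu\|$. So $\int\min\{\omega_R,A\}$ is at most twice the length of the selected arc, which is uniformly bounded by (D2). Let $A\to\infty$.
\end{proof}

\begin{lemma}[{\L}ojasiewicz Inequality]\label{loj}
There are $\theta\in[\frac12,1)$ and $N>0$ such that $\Psi(x)^\theta\le\|\zeta\|$ whenever $(x,\zeta)\in\setG$ and $\Psi(x)\le(2+\|x\|)^{-N}$.
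\end{lemma}
\begin{proof}
Let $\omega_R(v)=\sup\{1/\|\zeta\|:(x,\zeta)\in\setG,\ \|x\|\le R,\ \Psi(x)=v\}$. For each fixed $R$, it is integrable by Lemma~\ref{talweg}. Near $v=0$ it therefore vanishes or has a rational exponent greater than $-1$. By (D3) these exponents form a definable subset of $\Q$, hence a finite set. So one $\theta\in[\frac12,1)$ gives $\omega_R(v)\le v^{-\theta}$ on an interval $(0,v_R)$, for every $R$. The largest such $v_R\le1$ is a positive, nonincreasing, definable function of $R$. By (D3), it exceeds $(2+R)^{-N}$ for some $N$.
\end{proof}

The remaining lemmas use the normalization of \S\ref{sec:basic}. Lemmas~\ref{exponents} and~\ref{sphere} are nonsmooth counterparts of results in \cite{KMP}.

\begin{lemma}[Characteristic Exponents]\label{exponents}
There is a finite set $\Lambda\subset\Q$, depending only on $\Psi$ and $\nu$, with the following property. For every $K$ there is $C$ such that each pair in
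\[
W_K=\{(x,\zeta)\in\setG:\|x\|\,\|\zeta\|\le K\Psi(x)\}
\]
with $0<\delta(x)\le1/C$ satisfies $C^{-1}\le\Psi(x)/\|x\|^\ell\le C$ for some $\ell\in\Lambda$.
\end{lemma}
\begin{proof}
Put $\lambda(x,\zeta)=\ip\zeta x/\Psi(x)$. Let $\Lambda$ consist of all limits of $\lambda$ along sequences that lie in some $W_K$ and have $\delta(x)\to0$. This set is definable.

Consider a definable arc in $W_K$ with $\delta(x)\to0$, parametrized by $r=\|x\|$. By (D3), $\Psi(x(r))\sim Ar^\ell$ with $A>0$ and $\ell\in\Q$. Applying (D3) to $x(r)/r$ gives $rx'(r)=x(r)+o(r)$. By \eqref{chain} and the definition of $W_K$,
\[
\lambda=\frac{r(\Psi\circ x)'}{\Psi\circ x}+o(1)\longrightarrow\ell .
\]
By curve selection, $\Lambda\subset\Q$. Hence $\Lambda$ is finite.

Since $|\lambda|\le K$ on $W_K$, its distance to $\Lambda$ tends to $0$ as $\delta(x)\to0$. Assign to each pair the nearest $\ell\in\Lambda$. If the assertion failed, curve selection would give an arc in $W_K$ along which $\delta(x)\to0$, $\lambda\to\ell$, and $\Psi(x)/\|x\|^\ell$ tends to $0$ or $\infty$. This contradicts the preceding paragraph.
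\end{proof}

\begin{lemma}[Approximate Dilations]\label{dilate}
Let $B$ be a definable vector-valued map on $E\subset\R^n\setminus\{0\}$. There is $\epsilon>0$ with the following property. If $x\in E$, $\delta(x)$ is small enough and $\|B(x)\|\le\delta(x)^{-\epsilon}$, then for each $t\in\setT$ there is $z\in E$ with
\[
\|z\|=t\|x\|,\qquad\|B(z)-B(x)\|\le|1-t|\,\delta(x)^\epsilon .
\]
\end{lemma}
\begin{proof}
For $s\in(0,1)$, call $x\in E$ \emph{$s$-bad} if $\|B(x)\|\le1/s$ and, for some $t\in\setT$, no $z\in E$ of norm $t\|x\|$ satisfies $\|B(z)-B(x)\|\le s|1-t|$. This condition is definable in $(s,x)$.

Fix $s$, and suppose that there are $s$-bad points with $\delta(x)$ arbitrarily small. By (D1), there is a definable arc $x(r)$ of such points, with $\|x(r)\|=r$, defined whenever $r^\nu$ is small. The map $b(r)=B(x(r))$ is bounded, so it converges and $rb'(r)\to0$. Hence $\|b(tr)-b(r)\|=o(1)|1-t|$, uniformly in $t\in\setT$. This follows from the derivative bound for $t\ge\frac12$, and from convergence for $t<\frac12$. The points $z=x(tr)$ then show that $x(r)$ is not $s$-bad, a contradiction.

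Thus $d(s)=\inf(\{1\}\cup\{\delta(x):x\text{ is $s$-bad}\})$ is positive and definable. By (D3), there is $M>0$ with $d(s)>s^M$ for small $s$. Take $\epsilon=1/M$ and $s=\delta(x)^\epsilon$.
\end{proof}

\begin{lemma}[{\L}ojasiewicz Inequality on Level Sets of $h$]\label{sphere}
Fix $\ell\in\Q$ and $\bar U,K>0$, and put $U=\Psi/h^{\ell/2}$. There are $\theta\in[\frac12,1)$ and $\epsilon,C>0$ such that
\[
|U(x)-\bar U|^\theta\le C\big(\|x\|^{1-\ell}\|\zeta-\beta\nabla h(x)\|+\delta(x)^\epsilon\big)
\]
whenever $(x,\zeta)\in\setG$, $\|x\|^2\le Kh(x)$, $|\beta|\le K\|x\|^{\ell-2}$, and $\delta(x)$ and $|U(x)-\bar U|$ are small enough.
\end{lemma}
\begin{proof}
By \eqref{split}, replacing $h$ by $\tilde h$ changes $U(x)$ and $\|x\|^{1-\ell}\beta\nabla h(x)$ by $O(\delta(x)^\alpha)$. After increasing $K$, we may therefore assume that $h$ is definable. For $R>0$ with $R^\nu$ small, let $F_R(u)=R^{-\ell}\Psi(Ru)$ and
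\[
Y_R=\Big\{\big(x/R,\ R^{1-\ell}(\zeta-\beta\nabla h(x))\big):(x,\zeta)\in\setG,\ \beta\in\R,\ h(x)=R^2,\ \|x\|^2\le KR^2\Big\}.
\]
Arcs in $Y_R$ lift to definable arcs $(x,\zeta,\beta)$, along which $\ip{\nabla h(x)}{x'}=0$. By \eqref{chain}, Lemma~\ref{talweg} applies and gives $\int\omega_R\le C$.

For each $v$, the limit $\omega(v)\in[0,\infty]$ of $\omega_R(v)$ as $R^\nu\to0$ exists by (D2). The function $\omega$ is definable, and it is integrable by Fatou's lemma. By (D3), there is $\theta\in[\frac12,1)$ with $\omega(v)<|v-\bar U|^{-\theta}$ for all $v\ne\bar U$ near $\bar U$. For each such $v$, let $d(v)\in(0,1]$ be the largest number such that
\[
\omega_R(v)\le|v-\bar U|^{-\theta}\quad\text{whenever }R^\nu<d(v).
\]
The function $d$ is definable, so $d(v)>|v-\bar U|^M$ near $\bar U$, for some $M>0$.

Now take $R=\sqrt{h(x)}\asymp\|x\|$ and $v=U(x)=F_R(x/R)$. Either $|v-\bar U|^M\le R^\nu\le C\delta(x)$, or $R^\nu<d(v)$ and so $|v-\bar U|^\theta\le R^{1-\ell}\|\zeta-\beta\nabla h(x)\|$. Both alternatives give the assertion.
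\end{proof}

\end{document}
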